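\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\begin{document}

\title{The Exact Bisection (Band)Width of All Products of Paths and Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The bisection width of a network limits the traffic that its two halves can
exchange. Its exact value is known for products of paths (arrays) and for
products of rings (tori). Arjona Aroca and Fern\'andez Anta, who settled the
torus, asked for the value when paths and rings appear in the same product
(cylinders). We answer this question for any number of dimensions and any
sizes, even when each dimension has its own link capacity. The answer comes
from a lower bound for arbitrary Cartesian products, which is exact whenever
the edge connectivity of each factor equals its central cut. Hence complete
binary trees and extended complete binary trees may be used as factors too.
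The main tool is a sharp inequality for the number of axis-parallel lines
that a subset of a discrete box splits. We also find the bisection width of
the $d$-dimensional BCube with $k$-port switches, exactly when the switches
are the bottleneck, and up to a relative error $O(1/k)$ when the links are.
\end{abstract}

\section{Introduction}

Bisection width and bisection bandwidth are standard measures for comparing
the interconnection networks of parallel computers and data centers. Many of
these networks are Cartesian products of small graphs, so one would like to
compute both measures from the factors.

Leighton \cite[Problem 1.281]{leighton} posed this problem for the
multidimensional torus, and Arjona Aroca and Fern\'andez Anta \cite{af}
solved it. Their lower and upper bounds meet when all the factors behave like
paths, or when all of them behave like rings. They left open the
\emph{cylinders}, in which only some dimensions have wrap-around links. A
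ring costs twice as much to cut as a path, so this is an instance of a wider
question: what is the cheapest bisection when the price of a cut depends on
the dimension? In this paper we answer the wider question for products of
paths and rings, and of all other factors that can be halved by minimum cuts.

\subsection{Related work}

Rolim, S\'ykora and Vr\v{t}o \cite{rolim} obtained exact bisection widths for
meshes of dimension two and three, and Nakano \cite{nakano} for arrays with
equal sides in any dimension. For an array with sides
$k_1\ge\dots\ge k_d$, Azizo\u{g}lu and E\u{g}ecio\u{g}lu \cite{arrays} proved
that the bisection width is
\[
 \Psi(\alpha)=\sum_{i=1}^{\alpha}C_i,\qquad C_i=\prod_{j=i+1}^{d}k_j ,
\]
where $\alpha$ is the first index with $k_\alpha$ even, or $d$ if all sides
are odd. Their proof embeds a Hamming graph in the array and applies their
extremal theorem for Hamming graphs \cite{extremal}.

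The work closest to ours is \cite{af}, which extends this method to other
factors. It gives the value $2\Psi(\alpha)$ for products of rings and
extended complete binary trees, and $\Psi(\alpha)$ for products of paths and
complete binary trees. It also bounds the bisection width of BCube
\cite{bcube} within a factor of two. For cylinders of arbitrary dimension,
Azizo\u{g}lu and E\u{g}ecio\u{g}lu \cite{cylinders} found the bisection width
and the isoperimetric number under the assumption that a factor of least
isoperimetric number has even order. In that case it is optimal to cut a
single dimension.

Edge boundaries of sets of other sizes were studied by Bollob\'as and Leader
\cite{bl} in arrays and tori with equal sides. Oltchik and Schwartz \cite{os}
considered cuboids in tori with unequal sides, and remarked that some torus
machines may call for weighted edges. Inequalities for arbitrary products
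were given by Chung and Tetali \cite{ct} and by Diskin and Samotij \cite{ds}.
The latter is sharp for many product sets, but both can lose a constant
factor on bisections.

\subsection{Contributions}

Let $G=G_1\times\dots\times G_d$, where $G_i$ has $k_i\ge2$ vertices and edge
connectivity $\lambda_i$. Instead of sorting the factors by size, we sort
them so that
\begin{equation}\label{eq:order}
 \frac{\lambda_1}{\lfloor k_1/2\rfloor}\le
 \frac{\lambda_2}{\lfloor k_2/2\rfloor}\le\dots\le
 \frac{\lambda_d}{\lfloor k_d/2\rfloor},
\end{equation}
and we compute $\alpha$ and $C_i$ in this order. Our main result
(Theorem~\ref{th:main}) is that
\begin{equation}\label{eq:main}
 BW(G)=\sum_{i=1}^{\alpha}\lambda_iC_i
\end{equation}
whenever the central cut of $G_i$ (Definition~\ref{def:cc}) equals
$\lambda_i$ for all $i\le\alpha$. For arbitrary connected factors, the
right-hand side is a lower bound.

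Taking $\lambda_i=1$ for paths and $\lambda_i=2$ for rings gives the
bisection width of every cylinder. For example, consider the product of a
path of $5$ vertices and rings of $6$ and $7$ vertices, which is not covered
by \cite{cylinders}. The array and the torus of these sizes have bisection
widths $35$ and $70$, and \eqref{eq:main} gives $42+2\cdot7=56$ for the
cylinder. The formula contains the exact bisection widths found in
\cite{af,cylinders,arrays}, and it allows a different link capacity in each
dimension. We also remove the parity assumption from the formula of
\cite{cylinders} for the isoperimetric number, and we sharpen the bounds of
\cite{af} for BCube. Table~\ref{tab:results} lists the bisection widths.

\begin{table}[t]
\caption{Bisection widths obtained in this paper. In the first two rows the
dimensions are sorted by \eqref{eq:order}, with $\lambda_i=c_iw_i$ in the
second row. Here $c_i=1$ for paths and complete binary trees, and $c_i=2$ for
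rings and extended complete binary trees.}
\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
\textbf{Network} & \textbf{Bisection width}\\ \hline
Product of connected factors & at least $\sum_{i\le\alpha}\lambda_iC_i$\\ \hline
Any mixture of the four families, capacity $w_i$ in dimension $i$
 & $\sum_{i\le\alpha}c_iw_iC_i$\\ \hline
BCube, Model A (links are cut)
 & $\frac d2(2^{1/d}-1)k^d+O(k^{d-1})$\\ \hline
BCube, Model B (switches are cut) & $\Psi(\alpha)$\\ \hline
\end{tabular}
\end{table}

The proof does not go through Hamming graphs, because the corresponding
weighted statement for them is false (Remark~\ref{rem:cliques}). We count
instead the axis-parallel lines that a set splits, and prove one sharp
inequality for these counts (Theorem~\ref{th:lines}). Summation by parts then
handles all choices of capacities.

Section~\ref{sec:defs} fixes the notation, and Section~\ref{sec:lines} proves
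the inequality for lines. The general bounds are derived in
Section~\ref{sec:bounds}. Section~\ref{sec:cyl} applies them to paths, rings
and trees, and Section~\ref{sec:bcube} deals with BCube.
Section~\ref{sec:concl} lists what remains open.

\section{Definitions}\label{sec:defs}

\subsection{Networks and bisections}

A \emph{network} is a connected undirected graph with at least two vertices
and a positive capacity on each edge. For a set $S$ of vertices,
$|\partial S|$ is the total capacity of the edges with exactly one end in
$S$. We write $t^+=\max\{t,0\}$.

\begin{definition}
The \emph{bisection width}, the \emph{isoperimetric number} and the
\emph{edge connectivity} of a network $G$ with $n$ vertices are
\[
 BW(G)=\min_{|S|=\lfloor n/2\rfloor}|\partial S|,\quad
 i(G)=\min_{0<|S|\le n/2}\frac{|\partial S|}{|S|},\quad
 \lambda(G)=\min_{0<|S|<n}|\partial S| .
\]
\end{definition}

With unit capacities these are the usual parameters. If the edges are duplex
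links and a capacity is the speed in one direction, then the bisection
bandwidth is $2\,BW(G)$.

\begin{definition}[\cite{af}]\label{def:cc}
The \emph{central cut} $CC(G)$ is the least value of
$\max\{|\partial S^-|,|\partial S^+|\}$ over all pairs of disjoint sets
$S^-,S^+$ of $\lfloor n/2\rfloor$ vertices each.
\end{definition}

Clearly $\lambda(G)\le CC(G)$. We call $G$ \emph{tight} if equality holds.

\subsection{Products, lines and slices}

Let $[k]=\{0,\dots,k-1\}$. A \emph{box} is a set
$\Omega=[k_1]\times\dots\times[k_d]$ with $d\ge1$ and all $k_i\ge2$. No order
of the sizes is assumed. We put $n=|\Omega|$, $m_i=\lfloor k_i/2\rfloor$ and
$C_i=\prod_{j>i}k_j$, so that $C_0=n$ and $C_d=1$. As before, $\alpha$ is the
first index with $k_\alpha$ even, or $d$ if there is none. Dimension $i$ is
\emph{ternary} if $k_i=3$. In lexicographic order, lower-indexed coordinates
are more significant.

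An \emph{$i$-line} is obtained by fixing all coordinates except the $i$th,
and an \emph{$(i,j)$-plane} by fixing all except the $i$th and the $j$th. If
$G_i$ is a network on $[k_i]$ for each $i$, the \emph{Cartesian product}
$G_1\times\dots\times G_d$ is the network on $\Omega$ that has a copy of
$G_i$, with its capacities, on every $i$-line.

The \emph{density} of $S\subseteq\Omega$ is $|S|/n$. For $d\ge2$, the
\emph{slices} of $S$ along dimension $j$ are the $k_j$ sets
$\{z\in S:z_j=a\}$. We regard them as subsets of the $(d-1)$-dimensional box
obtained by deleting coordinate $j$.

\subsection{The line boundary}

A line is \emph{split} by $S$ if it meets both $S$ and $\Omega\setminus S$.
Let $L_i(S)$ be the number of split $i$-lines, and let $I_i(S)=k_iL_i(S)/n$
be their proportion among all $i$-lines. This proportion is the influence of
coordinate $i$ in the sense of \cite{bkkkl}.

\begin{definition}
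The \emph{line boundary} and the \emph{excess} of a set $S\subseteq\Omega$ of
density $x$ are
\[
 b(S)=\frac1n\sum_{i=1}^d m_iL_i(S)=\sum_{i=1}^d\frac{m_i}{k_i}I_i(S),
 \qquad e(S)=b(S)-\min\{x,1-x\}.
\]
\end{definition}

None of $L_i$, $I_i$, $b$ and $e$ changes when $S$ is replaced by its
complement.

\section{An isoperimetric inequality for boxes}\label{sec:lines}

We show in this section that the excess is never negative. A variance bound
proves this unless some dimension has a large proportion of split lines. Such
a dichotomy is in the spirit of the theorem of Friedgut, Kalai and Naor
\cite{fkn}, which we do not need. In the remaining case we slice along that
dimension and use induction. The induction hypothesis alone is too weak here.
However, some slices are far from balanced, and the variance bound shows that
they have enough excess to cover the loss.

\subsection{Compression}

We call $S\subseteq\Omega$ \emph{compressed} if it has the following two
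properties, both of which are preserved by complementation.
\begin{itemize}
\item[(C1)] Along each dimension, the slices of $S$ form a chain under
inclusion.
\item[(C2)] If $i<j$ are ternary, every $(i,j)$-plane contains at most one
split $j$-line.
\end{itemize}
The next lemma is a standard compression argument (see \cite{bl}), combined
with the $3\times3$ case of Lindsey's theorem \cite{lindsey}.

\begin{lemma}\label{lem:compress}
Let $d\ge2$. For every $S\subseteq\Omega$ there is a compressed set $S'$ with
$|S'|=|S|$ and $b(S')\le b(S)$.
\end{lemma}

\begin{proof}
Let $A$ consist of one dimension or of two ternary dimensions. Partition
$\Omega$ into blocks by fixing the coordinates outside $A$. In each block,
replace the part of $S$ by the lexicographic initial segment of the same
size. We claim that $b$ does not increase.

Let $l\notin A$, and take $k_l$ blocks that differ only in coordinate $l$.
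Identify them with each other, and let $Z_0,\dots,Z_{k_l-1}$ be the parts of
$S$ in them. The number of split $l$-lines through these blocks is
$|\bigcup_aZ_a|-|\bigcap_aZ_a|\ge\max_a|Z_a|-\min_a|Z_a|$. Equality holds
after the replacement, so $L_l$ does not increase.

Consider now the lines inside a block. If the block is a line, its status is
unchanged. Suppose it is a $3\times3$ plane containing $t$ points of $S$, of
which $s$ pairs are collinear. A line with $a$ points of $S$ is split exactly
when $a-\binom a2=1$, and otherwise $a-\binom a2=0$. So the plane has $2t-s$
split lines, all with the same weight in $b$. For $t=1,2,3,4$ we have
$s\le0,1,3,4$, respectively. (Five collinear pairs among four points would
give two distinct lines with two common points.) Initial segments attain
these values. The cases $t\ge5$ follow by complementation, since the
complement of an initial segment is a reflected initial segment. This proves
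the claim.

A replacement that changes $S$ decreases the sum of the lexicographic ranks
of its points. Hence we eventually reach a set that no replacement changes,
and such a set satisfies (C1) and (C2).\qed
\end{proof}

\subsection{A variance bound}

Fix $S\subseteq\Omega$ and write $I_j=I_j(S)$. For a line $\ell$ let
$p_\ell=|S\cap\ell|/|\ell|$. Let $\nu_j$ be the average of
$p_\ell(1-p_\ell)$ over the split $j$-lines, or $0$ if there are none, and
put
\[
 \rho_j=\frac{k_j}{m_j}\,\nu_j\,(1+I_j).
\]

\begin{lemma}\label{lem:variance}
If $S$ has density $x$, then $2x(1-x)\le b(S)\max_j\rho_j$. Moreover,
\begin{equation}\label{eq:rho}
 \rho_j\le\frac{k_j-m_j}{k_j}(1+I_j)
 \qquad\text{and}\qquad
 \rho_j\le\frac{k_j}{4m_j}(1+x)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We use the Efron--Stein decomposition \cite{es} of the indicator function $f$
of $S$. Norms are $L^2$ norms for the uniform probability measure. The
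operators $E_j$ that average over coordinate $j$ are commuting orthogonal
projections. Hence $f$ is the orthogonal sum of the functions
\[
 f_A=\prod_{j\in A}(1-E_j)\prod_{j\notin A}E_j\,f,\qquad
 A\subseteq\{1,\dots,d\},
\]
and
\[
 \sum_{A\ne\emptyset}\|f_A\|^2=x(1-x),\qquad
 \sum_{A\ni j}\|f_A\|^2=\|f-E_jf\|^2=I_j\nu_j .
\]
As a function on $[k_j]$, $f_{\{j\}}$ is the average of $f|_\ell-p_\ell$ over
all $j$-lines $\ell$. This equals $I_j$ times the average over the split
$j$-lines, so $\|f_{\{j\}}\|^2\le I_j^2\nu_j$ by convexity. Every nonempty
$A$ is counted at least twice in the first sum below, and therefore
\[
 2x(1-x)\le\sum_j\Bigl(\|f_{\{j\}}\|^2+\sum_{A\ni j}\|f_A\|^2\Bigr)
 \le\sum_j\nu_jI_j(1+I_j)=\sum_j\rho_j\frac{m_j}{k_j}I_j .
\]
This proves the first statement.

The first bound in \eqref{eq:rho} holds because
$\nu_j\le m_j(k_j-m_j)/k_j^2$. For the second we may assume $I_j>0$. Let $p$
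be the average of $p_\ell$ over the split $j$-lines. Then $\nu_j\le p(1-p)$
and $pI_j\le x$, so $\nu_j(1+I_j)\le(1-p)(p+x)\le(1+x)^2/4$.\qed
\end{proof}

We will apply this bound through the two functions
\[
 \varphi(x)=\frac{16x(1-x)}{5(1+x)^2},\qquad q(x)=\frac{3x(1-x)}{1+3x}.
\]
The inequality $\varphi(x)\ge2x(1-x)$ holds when $5(1+x)^2\le8$, and
$\varphi(x)\ge\frac7{18}$ is equivalent to $(19x-5)(17x-7)\le0$. Thus
\begin{equation}\label{eq:phi}
 \varphi(x)\ge2x(1-x)\ \text{ on }[0,\tfrac5{19}],\qquad
 \varphi(x)\ge\tfrac7{18}\ \text{ on }[\tfrac5{19},\tfrac7{17}].
\end{equation}
Writing $z=1+3x$ gives $q(x)=(5-z-4/z)/3$. So $q$ is concave, it increases on
$[0,\frac13]$, and
\begin{equation}\label{eq:q}
 q(0)=0,\quad q(\tfrac19)=\tfrac29,\quad q(\tfrac16)=\tfrac5{18},\quad
 q(\tfrac15)=\tfrac3{10},\quad q(\tfrac13)=\tfrac13 .
\end{equation}

\begin{corollary}\label{cor:small}
Let $S$ be a subset of a box, with density $x$.
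\begin{itemize}
\item[(a)] If $J\ge0$ and $I_j(S)\le J$ for every ternary $j$, then
$b(S)\ge\min\bigl\{\varphi(x),\frac{3x(1-x)}{1+J}\bigr\}$.
\item[(b)] $b(S)\ge q(x)$.
\item[(c)] If $x\le\frac12$ and $e(S)\ge0$, then
$e(S)\ge\min\bigl\{x,\frac19,\frac29-\frac23x\bigr\}$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:rho}, $\rho_j\le\frac23(1+J)$ if $k_j=3$. If $k_j\ne3$, then
$k_j/m_j\le\frac52$ and $\rho_j\le\frac58(1+x)^2$. This gives (a). A split
line contains a point of $S$, so we may always take $J=3x$. Since
$(1+x)^2\le1+3x$, we have $\varphi\ge q$, and (b) follows. On $[0,\frac13]$,
the bound in (c) is the piecewise linear interpolation of the concave
function $q(x)-x$ at $0,\frac19,\frac16,\frac13$. For $x\ge\frac13$ the bound
is at most $0$.\qed
\end{proof}

\subsection{The excess of a family of slices}

The next two lemmas share the following setting. Let $m\ge1$ and $r=m+1$. Let
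$D_1,\dots,D_r$ be subsets of a box, with nonnegative excesses and with
densities $u_1\le\dots\le u_r\le\frac12$. Put $u=u_1$ and $U=\sum_iu_i$. The
induction will require the inequality
\begin{equation}\label{eq:heavy}
 \sum_{i=1}^re(D_i)+\frac32\Bigl(U-\frac12\Bigr)^+\ge mu .
\end{equation}

\begin{lemma}\label{lem:heavy}
Inequality \eqref{eq:heavy} holds if $u\le\frac19$ or $m\ge2$.
\end{lemma}

\begin{proof}
Let $H$ be the left-hand side of \eqref{eq:heavy}. For
$0\le\kappa\le\frac32$ we have
\begin{equation}\label{eq:kappa}
 H\ge\sum_{i=1}^r\bigl(e(D_i)+\kappa u_i\bigr)-\frac\kappa2 .
\end{equation}

Suppose that $u\le\frac19$, and let $t$ be the number of indices with
$e(D_i)<u$. If $t\le1$, then $H\ge mu$ at once. By
Corollary~\ref{cor:small}(c), each of these $t$ indices satisfies
$e(D_i)+\frac23u_i\ge\frac29$. So for $t\ge2$, taking $\kappa=\frac23$ in
\eqref{eq:kappa} gives
\[
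 H\ge(r-t)u+\frac{2t-3}9\ge(r+t-3)u\ge mu .
\]

Now let $r\ge3$. If $\frac19<u\le\frac16$, Corollary~\ref{cor:small}(c) gives
$e(D_i)+\frac23u_i\ge\frac19+\frac23u$ for all $i$. With $\kappa=\frac23$,
\[
 H\ge\frac r9+\frac{2ru}3-\frac13=mu+(r-3)\Bigl(\frac19-\frac u3\Bigr)\ge mu .
\]
If $u>\frac16$, it gives $e(D_i)+\frac32u_i\ge\frac29+\frac56u$ for all $i$.
With $\kappa=\frac32$,
\[
 H\ge mu+r\Bigl(\frac29-\frac u6\Bigr)+u-\frac34
  \ge mu+\frac u2-\frac1{12}\ge mu .
\]
This covers all cases.\qed
\end{proof}

When $m=1$ we need an extra hypothesis, which compression will supply.

\begin{lemma}\label{lem:ternary}
Let $m=1$, $u>\frac19$ and $\delta=u_2-u_1$. If $I_j(D_1)\le3\delta$ and
$I_j(D_2)\le3\delta$ for every ternary $j$, then \eqref{eq:heavy} holds.
\end{lemma}

\begin{proof}
Write $y=u_2$. Inequality \eqref{eq:heavy} says that
$b(D_1)+b(D_2)\ge\tau$, where
\[
 \tau=\min\Bigl\{2u+y,\ \frac34-\frac\delta2\Bigr\}
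     =\min\Bigl\{\frac{3U}2,\ \frac34\Bigr\}-\frac\delta2 .
\]
Averaging the two terms of the first minimum with weights $\frac13$ and
$\frac23$ shows that $\tau\le u+\frac12$.

\smallskip\noindent\emph{Case 1: $\delta\le\frac16$.}
For $i=1,2$ we have $b(D_i)\ge\min\{2u_i(1-u_i),\frac7{18}\}$. If
$u_i\ge\frac7{18}$, this follows from $e(D_i)\ge0$. Otherwise it follows from
\eqref{eq:phi} and Corollary~\ref{cor:small}(a) with $J=\frac12$. Since
$u(1-u)\le y(1-y)$, it is enough to compare $\tau$ with the three numbers
\[
 \frac79,\qquad 2u(1-u)+2y(1-y),\qquad 2u(1-u)+\frac7{18}.
\]
The first exceeds $\frac34\ge\tau$. The second equals $2U-U^2-\delta^2$. It
is at least $\tau$ because $\delta^2\le\delta/2$ and
$2U-U^2\ge\min\{\frac32U,\frac34\}$ for $0\le U\le1$. For the third,
\[
 2u(1-u)+\frac7{18}\ge
 \begin{cases}
  3u+\frac16\ge2u+y & \text{if }u\le\frac16,\\
  u+\frac12 & \text{if }\frac16\le u\le\frac13,\\
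  \frac34 & \text{if }\frac13\le u\le\frac12,
 \end{cases}
\]
and each of these is at least $\tau$.

\smallskip\noindent\emph{Case 2: $\delta>\frac16$.}
Here $\frac19<u<\frac13$ and $y>\frac5{18}$. By Corollary~\ref{cor:small}(b),
\eqref{eq:q} and the concavity of $q$,
\[
 b(D_1)\ge\min\{u,\tfrac16\}+\tfrac19 .
\]
We also have $\tau\le\min\{u,\frac16\}+\min\{U,\frac12\}$. For $u\le\frac16$
this follows from $\tau\le u+U$ and $\tau\le u+\frac12$. For $u>\frac16$ it
follows from $U>\frac12$ and $\tau\le\frac23$. It therefore suffices to prove
\[
 b(D_2)\ge w,\qquad\text{where }w=\min\{U,\tfrac12\}-\tfrac19\le\tfrac7{18}.
\]
If $y\ge w$, this follows from $e(D_2)\ge0$. Otherwise
$\frac5{18}<y<\frac7{18}$, and $\varphi(y)\ge w$ by \eqref{eq:phi}. From
$w\le u+y-\frac19$ we get $1+3\delta\le\frac23+6y-3w$, and so
\[
 w(1+3\delta)\le\tfrac23w+3w(2y-w)\le\tfrac7{27}+3y^2\le3y(1-y).
\]
The last step uses $3y(1-2y)\ge\frac7{27}$ on $[\frac19,\frac7{18}]$.
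Corollary~\ref{cor:small}(a) with $J=3\delta$ now gives $b(D_2)\ge w$.\qed
\end{proof}

\subsection{The inequality}

\begin{theorem}\label{th:lines}
Every subset $S$ of a box $\Omega=[k_1]\times\dots\times[k_d]$ satisfies
\[
 \sum_{i=1}^d\Bigl\lfloor\frac{k_i}2\Bigr\rfloor L_i(S)\ \ge\
 \min\{|S|,\ |\Omega\setminus S|\}.
\]
\end{theorem}

\begin{proof}
We prove $e(S)\ge0$ by induction on $d$. The case $d=1$ is immediate. Let
$d\ge2$. By Lemma~\ref{lem:compress} we may assume that $S$ is compressed.
Let $x$ be its density. If all $\rho_j\le1$, then Lemma~\ref{lem:variance}
gives $b(S)\ge2x(1-x)\ge\min\{x,1-x\}$.

Otherwise fix $j$ with $\rho_j>1$, and write $k=k_j$, $m=m_j$ and $I=I_j(S)$.
The first bound in \eqref{eq:rho} forces
\begin{equation}\label{eq:dominant}
 k=2m+1,\qquad I>\frac m{m+1}.
\end{equation}

\smallskip\noindent\emph{Slicing.}
Let $S_a$, $a\in[k]$, be the slices along dimension $j$, and let $x_a$ be
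their densities. By induction $e(S_a)\ge0$ for all $a$. Put
\[
 \Delta=\sum_ae(S_a),\qquad M^+=\sum_a(x_a-\tfrac12)^+,\qquad
 M^-=\sum_a(\tfrac12-x_a)^+ .
\]
We have $k\,b(S)=mI+\sum_ab(S_a)=mI+\Delta+\frac k2-M^+-M^-$, while
$k\min\{x,1-x\}=\frac k2-|M^+-M^-|$. Hence
\begin{equation}\label{eq:slices}
 k\,e(S)=mI+\Delta-2\min\{M^+,M^-\}.
\end{equation}
If fewer than $m$ slices have density below $\frac12$, then
$2M^-\le m-1<mI$ by \eqref{eq:dominant}, and we are done. The same argument
applies if fewer than $m$ have density above $\frac12$. After complementing
$S$ if necessary, we may thus assume that exactly $m$ slices have density
below $\frac12$. We call these slices \emph{light} and the other $r=m+1$
\emph{heavy}.

Let $v_1\le\dots\le v_m$ be the densities of the light slices. Let
$D_1,\dots,D_r$ be the complements of the heavy slices, with densities
$u_1\le\dots\le u_r\le\frac12$. Put $v=v_1$, $u=u_1$, $V=\sum_iv_i$ and
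$U=\sum_iu_i$. By (C1), $I=1-u-v$, so $u+v<1/r$. Also $2M^-=m-2V$ and
$2M^+=m-2(U-\frac12)$. Then \eqref{eq:slices} becomes
\begin{equation}\label{eq:goal}
 k\,e(S)=\Delta+2\max\{V,U-\tfrac12\}-m(u+v).
\end{equation}
If $v\ge u$, this is nonnegative because $V\ge mv$. So we assume $v<u$, which
gives $v<1/(2r)$. If $m=1$ and $\frac15<v<\frac14$, the light slice has line
boundary at least $q(\frac15)=\frac3{10}>\frac12-v>u$. Then $\Delta>u-v$, and
\eqref{eq:goal} is positive. So when $m=1$ we also assume $v\le\frac15$.

Since $2\max\{V,U-\frac12\}\ge\frac12V+\frac32(U-\frac12)^+$, it now suffices
to prove \eqref{eq:heavy} together with
\begin{equation}\label{eq:light}
 e_i+\frac{v_i}2\ge v\qquad(1\le i\le m),
\end{equation}
where $e_i$ is the excess of the $i$th light slice.

\smallskip\noindent\emph{The light slices.}
If $m=1$, then \eqref{eq:light} follows from Corollary~\ref{cor:small}(b),
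since $q(v)\ge\frac32v$ on $[0,\frac15]$. If $m\ge2$, then $v<\frac16$, and
\eqref{eq:light} is clear when $v_i\ge\frac13$. When $v\le v_i\le\frac13$,
Corollary~\ref{cor:small}(c) gives
\[
 e_i+\frac{v_i}2\ge
 \min\Bigl\{\frac{3v_i}2,\ \frac19+\frac{v_i}2,\ \frac29-\frac{v_i}6\Bigr\}
 \ge v .
\]

\smallskip\noindent\emph{The heavy slices.}
Lemma~\ref{lem:heavy} gives \eqref{eq:heavy} unless $m=1$ and $u>\frac19$. In
that case $j$ is ternary and $I>\frac12$. No ternary dimension precedes $j$,
since (C2) would then give $I\le\frac13$. By (C1), $D_1\subseteq D_2$. Let
$i$ be any other ternary dimension. As $i>j$, (C2) shows that no $i$-line of
the $(d-1)$-dimensional box is split by both $D_1$ and $D_2$. Thus an
$i$-line that is split by one of them contains a point of $D_2\setminus D_1$.
This set has density $u_2-u_1$, so $I_i(D_1)$ and $I_i(D_2)$ are at most
$3(u_2-u_1)$. Lemma~\ref{lem:ternary} gives \eqref{eq:heavy}, and the
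induction is complete.\qed
\end{proof}

\section{Bounds on the bisection width of product networks}\label{sec:bounds}

Both bounds in this section use the identity
\begin{equation}\label{eq:half}
 \lfloor C_{i-1}/2\rfloor=\sum_{j=i}^{\alpha}m_jC_j\qquad(1\le i\le\alpha).
\end{equation}
It holds for $i=\alpha$ because $k_\alpha$ is even or $C_\alpha=1$. For
$i<\alpha$ the size $k_i$ is odd, so
$\lfloor C_{i-1}/2\rfloor=m_iC_i+\lfloor C_i/2\rfloor$, and the identity
follows by downward induction.

\subsection{Lower bound}

We first pass from the weights $m_i$ of Theorem~\ref{th:lines} to arbitrary
weights.

\begin{lemma}\label{lem:weights}
Let $\lambda_1,\dots,\lambda_d$ be positive numbers that satisfy
\eqref{eq:order}, and let $S\subseteq\Omega$ have $\lfloor n/2\rfloor$
points. Then
\[
 \sum_{i=1}^d\lambda_iL_i(S)\ge\sum_{i=1}^{\alpha}\lambda_iC_i .
\]
\end{lemma}

\begin{proof}
Let $i\le\alpha$. Fixing the first $i-1$ coordinates partitions $\Omega$ into
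an odd number of boxes $Q$, each with $C_{i-1}$ points. Hence
$|S|\equiv\lfloor C_{i-1}/2\rfloor\pmod{C_{i-1}}$, and at least
$\lfloor C_{i-1}/2\rfloor$ points must be added or removed to turn $S$ into a
union of these boxes. Applying Theorem~\ref{th:lines} in each $Q$, and then
\eqref{eq:half}, we obtain
\[
 \sum_{j=i}^dm_jL_j(S)\ge\sum_Q\min\{|Q\cap S|,|Q\setminus S|\}
 \ge\lfloor C_{i-1}/2\rfloor=\sum_{j=i}^{\alpha}m_jC_j .
\]
Put $h_0=0$ and $h_i=\lambda_i/m_i$. By \eqref{eq:order} the differences
$h_i-h_{i-1}$ are nonnegative, so
\begin{align*}
 \sum_{j=1}^d\lambda_jL_j(S)
 &=\sum_{i=1}^d(h_i-h_{i-1})\sum_{j=i}^dm_jL_j(S)\\
 &\ge\sum_{i=1}^{\alpha}(h_i-h_{i-1})\sum_{j=i}^{\alpha}m_jC_j
  =\sum_{j=1}^{\alpha}\lambda_jC_j ,
\end{align*}
as claimed.\qed
\end{proof}

\begin{theorem}\label{th:lower}
Let $G=G_1\times\dots\times G_d$ be a product of networks, sorted so that
\eqref{eq:order} holds with $\lambda_i=\lambda(G_i)$. Then
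\[
 BW(G)\ge\sum_{i=1}^{\alpha}\lambda_iC_i
 \qquad\text{and}\qquad i(G)\ge\frac{\lambda_1}{m_1}.
\]
\end{theorem}

\begin{proof}
Each edge lies in exactly one line, and a split $i$-line contributes at least
$\lambda_i$ to $|\partial S|$. Thus $|\partial S|\ge\sum_i\lambda_iL_i(S)$.
The first bound follows from Lemma~\ref{lem:weights}. The second follows from
Theorem~\ref{th:lines}, because $\lambda_i\ge(\lambda_1/m_1)m_i$ for all
$i$.\qed
\end{proof}

\subsection{Upper bound}

We use the bisection constructed in \cite{af,arrays}. The only changes are
that the dimensions may come in any order, and that each is charged its own
central cut.

\begin{theorem}\label{th:upper}
For any order of the factors of $G=G_1\times\dots\times G_d$,
\[
 BW(G)\le\sum_{i=1}^{\alpha}CC(G_i)\,C_i .
\]
\end{theorem}

\begin{proof}
Let $S_i^-,S_i^+$ attain $CC(G_i)$. For $i<\alpha$, let $o_i$ be the only
vertex of $G_i$ that lies in neither set. Define
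\[
 S=\bigcup_{i=1}^{\alpha}\{z\in\Omega:\ z_j=o_j\text{ for all }j<i,\
 z_i\in S_i^-\}.
\]
The union is disjoint, so $|S|=\lfloor n/2\rfloor$ by \eqref{eq:half}. An
$i$-line can be split only if $i\le\alpha$ and its first $i-1$ coordinates
are $o_1,\dots,o_{i-1}$. There are $C_i$ such lines. On each of them $S$
induces either $S_i^-$ or the complement of $S_i^+$, at a cost of at most
$CC(G_i)$.\qed
\end{proof}

The two bounds together give our main result.

\begin{theorem}\label{th:main}
Let $G=G_1\times\dots\times G_d$ be a product of networks, sorted so that
\eqref{eq:order} holds with $\lambda_i=\lambda(G_i)$, ties being broken
arbitrarily. If $G_1,\dots,G_\alpha$ are tight, then
\[
 BW(G)=\sum_{i=1}^{\alpha}\lambda_i\prod_{j=i+1}^dk_j
 \qquad\text{and}\qquad
 i(G)=\frac{\lambda_1}{\lfloor k_1/2\rfloor}.
\]
\end{theorem}

\begin{proof}
The value of $BW(G)$ follows from Theorems~\ref{th:lower} and~\ref{th:upper}.
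The set $\{z:z_1\in S_1^-\}$ has $m_1C_1\le n/2$ points and boundary capacity
$\lambda_1C_1$, so it attains the lower bound on $i(G)$.\qed
\end{proof}

\begin{remark}\label{rem:cliques}
Without tightness, the bound of Theorem~\ref{th:upper} can be strict for
every order of the factors. Take the Hamming graph $K_3\times K_5$, with
capacity $3$ on the edges of $K_3$ and $2$ on those of $K_5$. The central
cuts are $6$ and $12$, and both orders give
$6\cdot5+12=12\cdot3+6=42$. However, the complement of a $2\times4$ block has
$7$ vertices and boundary capacity $4\cdot6+2\cdot8=40$. So the optimality of
lexicographic bisections of Hamming graphs, on which \cite{af,arrays} rely,
does not extend to arbitrary weights.
\end{remark}

\section{Products of paths, rings and trees}\label{sec:cyl}

\subsection{Edge connectivity and central cut of the factors}

We consider the four families of factors used in \cite{af}. These are the
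paths with $k\ge2$ vertices, the rings with $k\ge3$ vertices, the complete
binary trees (CBTs) with $k=2^t-1\ge3$ vertices, and the extended complete
binary trees (XTs) \cite{ef}. An XT is a CBT together with a path through its
leaves from left to right.

\begin{lemma}\label{lem:factors}
With unit capacities, paths and CBTs have $\lambda=CC=1$, and rings and XTs
have $\lambda=CC=2$.
\end{lemma}

\begin{proof}
All these graphs are connected. In a ring or an XT every edge lies on a
cycle, so $\lambda\ge2$. For a path or a ring, let $S^-$ and $S^+$ be the
first and the last $\lfloor k/2\rfloor$ vertices. For a CBT or an XT, let
them be the two subtrees below the root. Each of these sets has one boundary
edge in a path or a CBT, and two in a ring or an XT. The lemma follows from
$\lambda\le CC$.\qed
\end{proof}

\subsection{Bisection width of the products}

Multiplying all capacities of a factor by the same number preserves
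tightness. Hence Theorem~\ref{th:main} and Lemma~\ref{lem:factors} give the
following.

\begin{theorem}\label{th:mixed}
Let $G$ be any product of paths, rings, CBTs and XTs in which the edges of
dimension $i$ have capacity $w_i>0$. Put $c_i=1$ if the $i$th factor is a
path or a CBT, and $c_i=2$ otherwise. Sort the dimensions by nondecreasing
$c_iw_i/\lfloor k_i/2\rfloor$. Then
\[
 BW(G)=\sum_{i=1}^{\alpha}c_iw_iC_i
 \qquad\text{and}\qquad
 i(G)=\frac{c_1w_1}{\lfloor k_1/2\rfloor}.
\]
\end{theorem}

The case of unit capacities answers the question on cylinders raised in
\cite{af}.

\begin{corollary}
Let $G$ be a product of paths and rings with unit capacities, with the
factors sorted by nondecreasing isoperimetric number
$c_i/\lfloor k_i/2\rfloor$. Then $BW(G)=\sum_{i=1}^{\alpha}c_iC_i$, and
$i(G)$ is the least isoperimetric number of a factor.
\end{corollary}

\begin{corollary}
Consider a torus whose links in dimension $i$ are duplex, with speed $T_i>0$
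in each direction. If the dimensions are sorted by nondecreasing
$T_i/\lfloor k_i/2\rfloor$, its bisection bandwidth is
$4\sum_{i=1}^{\alpha}T_iC_i$.
\end{corollary}

When all $T_i$ equal $T$, we may sort by decreasing size, and we recover the
value $4T\,\Psi(\alpha)$ of \cite{af}.

\section{BCube}\label{sec:bcube}

\subsection{The two models}

The $d$-dimensional BCube \cite{bcube} has a server at each of the $n=k^d$
points of $[k]^d$, where $k\ge2$. Each line has a switch, which is linked to
the $k$ servers on that line. A bisection is a set $S$ of
$\lfloor n/2\rfloor$ servers. We use the two models of \cite{af}. In Model~B
the switches are the bottleneck, and $S$ costs one unit for each split line.
In Model~A the links are the bottleneck. Each switch may be placed on either
side, so the number of links that must be cut is
\[
 W(S)=\sum_{\ell}\min\{|\ell\cap S|,\ |\ell\setminus S|\},
\]
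where $\ell$ runs over all lines. The least costs of a bisection in Models A
and B are denoted by $BW(\mathit{BCA}^{(d)}_k)$ and
$BW(\mathit{BCB}^{(d)}_k)$.

\subsection{Bisection width in Model B}

In this model we can let the switches differ between dimensions.

\begin{theorem}
Suppose that the switches of dimension $i$ have $k_i\ge2$ ports and capacity
$s_i>0$, and sort the dimensions by nondecreasing
$s_i/\lfloor k_i/2\rfloor$. Then the least total capacity of the switches cut
by a bisection is $\sum_{i=1}^{\alpha}s_iC_i$. In particular,
$BW(\mathit{BCB}^{(d)}_k)$ is $k^{d-1}$ for even $k$, and $(k^d-1)/(k-1)$ for
odd $k$.
\end{theorem}

\begin{proof}
A bisection $S$ costs $\sum_is_iL_i(S)$, so Lemma~\ref{lem:weights} gives the
lower bound. The set in the proof of Theorem~\ref{th:upper}, constructed for
a product of paths, attains it.\qed
\end{proof}

For identical switches, the value can also be deduced from Nakano's formula
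for arrays \cite{nakano} by compressing along lines.

\subsection{Bounds on the bisection width in Model A}

For large $k$, the bounds of \cite{af} are about $k^d/4$ and $k^d/2$. We show
that the correct coefficient is $\gamma_d/2$, where
$\gamma_d=d(2^{1/d}-1)\le1$. For $d=2$ the network is the mesh of stars, for
which the coefficient $\sqrt2-1$ was found by Bornstein et
al.~\cite{butterfly} in their work on butterflies.

For $\frac12\le z\le1$ let $\theta_d(z)=dz(z^{-1/d}-1)$, and for $0\le x\le1$
let $F_d(x)=\theta_d(\max\{x,1-x\})$. The function $\theta_d$ is concave, and
it is nonincreasing because $\theta_d'(\frac12)=(d-1)2^{1/d}-d\le0$. So $F_d$
is concave, is nondecreasing on $[0,\frac12]$, and vanishes at $0$ and $1$.
Also, $\theta_d(z)$ does not increase with $d$, so
$F_{d+1}(x)\le F_d(x)\le F_1(x)=\min\{x,1-x\}$. The lower bound is an
induction over slices, of the kind used by Bobkov \cite{bobkov}.

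\begin{lemma}\label{lem:Alower}
Every $S\subseteq[k]^d$ of density $x$ satisfies $W(S)\ge k^dF_d(x)$.
\end{lemma}

\begin{proof}
Equality holds for $d=1$. Let $d\ge2$ and $F=F_{d-1}$. Place the switches
optimally. Let $M\subseteq[k]^{d-1}$ index the $1$-lines whose switch is on
the side of $S$, and let $\mu$ be the density of $M$. By exchanging the sides
we may assume $x\le\mu$, and the case $x=0$ is trivial.

Let $S_a$ be the slices along dimension $1$, with densities $x_a$. The number
of links cut in dimension $1$ is $\sum_a|S_a\triangle M|$. By induction,
\[
 \frac{W(S)}{k^d}\ge\frac1k\sum_a\bigl(F(x_a)+|x_a-\mu|\bigr).
\]
Consider the nonincreasing affine function $g(t)=\mu-t+tF(\mu)/\mu$. The
difference $F(t)+|t-\mu|-g(t)$ is concave on $[0,\mu]$ and on $[\mu,1]$. It
vanishes at $0$ and at $\mu$. At $1$ it equals $2(1-\mu)-F(\mu)/\mu$, which
is nonnegative because $F(\mu)\le\min\{\mu,1-\mu\}\le2\mu(1-\mu)$. So the
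difference is nonnegative on $[0,1]$, and $W(S)\ge k^dg(x)$.

If $\mu<\frac12$, then $g(x)\ge g(\mu)=F(\mu)\ge F_d(x)$. Suppose that
$\mu\ge\frac12$. For $\frac12\le t\le\mu$, the inequality of arithmetic and
geometric means gives
\[
 g(t)=t\Bigl(\frac\mu t+(d-1)\mu^{-1/(d-1)}-d\Bigr)
 \ge t\bigl(d\,t^{-1/d}-d\bigr)=F_d(t).
\]
This settles $x\ge\frac12$. For $x<\frac12$ it gives
$g(x)\ge g(\frac12)\ge F_d(\frac12)\ge F_d(x)$.\qed
\end{proof}

\begin{lemma}\label{lem:Aupper}
Some bisection $S$ satisfies $W(S)\le\frac12\gamma_dk^d+5k^{d-1}$.
\end{lemma}

\begin{proof}
Start from $[k]^d$, and keep shortening a longest side by one as long as at
least $n/2$ points remain. The resulting set
$B=[a_1]\times\dots\times[a_d]$ satisfies $n/2\le|B|<n/2+k^{d-1}$. Its sides
are at least $k/2$ and differ by at most one. Let $S$ consist of the first
$\lceil n/2\rceil$ points of $B$ in lexicographic order. The complement of
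$S$ is a bisection of the same cost.

Only lines that meet $B$ contribute to $W(S)$, and there are $|B|/a_j$ such
$j$-lines. A $1$-line $\ell$ among them costs at most
$k-a_1+|\ell\cap(B\setminus S)|$. For $j\ge2$, a $j$-line costs at most
$k-a_j$ unless it meets both $S$ and $B\setminus S$. Such an exceptional line
shares its first $j-1$ coordinates with the last point of $S$. So there are
at most $k^{d-j}$ exceptional $j$-lines, and each costs at most $k/2$.
Therefore
\[
 W(S)\le|B|\sum_{j=1}^d\Bigl(\frac k{a_j}-1\Bigr)+2k^{d-1}.
\]
Put $t_j=\ln(k/a_j)\ge0$. These numbers have sum at most $\ln2$ and differ by
at most $2/k$, so $t_j\le(\ln2)/d+2/k$. The function
$\chi(t)=\int_0^1\exp(st)\,ds$ has derivative between $0$ and $1$ on
$[0,\ln2]$. Hence
\[
 \sum_j\Bigl(\frac k{a_j}-1\Bigr)=\sum_jt_j\chi(t_j)
 \le(\ln2)\Bigl(\chi\Bigl(\frac{\ln2}d\Bigr)+\frac2k\Bigr)
 \le\gamma_d+\frac2k .
\]
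The lemma follows, since $|B|\gamma_d\le\frac12\gamma_dn+k^{d-1}$ and
$2|B|/k\le2k^{d-1}$.\qed
\end{proof}

By concavity, $F_d(x)\ge2xF_d(\frac12)=\gamma_dx$ for $x\le\frac12$. Thus
Lemmas~\ref{lem:Alower} and~\ref{lem:Aupper} give the following.

\begin{theorem}
For all $k\ge2$ and $d\ge1$,
\[
 d(2^{1/d}-1)\Bigl\lfloor\frac{k^d}2\Bigr\rfloor
 \le BW(\mathit{BCA}^{(d)}_k)
 \le d(2^{1/d}-1)\frac{k^d}2+5k^{d-1}.
\]
\end{theorem}

Since $\gamma_d\ge\ln2$, the ratio of the two bounds is $1+O(1/k)$, uniformly
in $d$. For small $k$, the bounds of \cite{af} can be better.

\section{Conclusions}\label{sec:concl}

For a product of tight factors, the bisection width and the isoperimetric
number depend only on the sizes and the edge connectivities of the factors.
An optimal bisection cuts the dimensions in the order \eqref{eq:order}, up to
the first one of even size. This settles all cylinders and all other products
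of paths, rings, CBTs and XTs, with any capacity in each dimension.

We do not obtain exact values for general factors. For large cliques, for
instance, edge connectivity gives a weaker bound than the congestion method
of \cite{af}, and Remark~\ref{rem:cliques} shows that weighted products of
cliques have optimal bisections of a different shape. The exact lower-order
term for BCube in Model~A also remains to be found.

\end{document}
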